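# The Number of Summary Statistics for Multi-class Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collins-Woodfin and Seroussi described one-pass stochastic gradient descent (SGD) on anisotropic Gaussian mixtures in dimension $d$ by a closed system for quadratic statistics of the iterate. Their theorem has accuracy $d^{-\varepsilon}$ and assumes $O(\log d)$ classes with commuting covariances. We determine how many statistics any such description needs in order to predict the class-wise learning curves to this accuracy. For $(\log d)^b$ equally likely classes the answer is $d^{2\varepsilon(b-1)_+/(b+1)+o(1)}$, and the lower bound holds for a single logistic regression problem. A description of size $d^{o(1)}$ therefore exists up to $\log d$ classes and for no higher power of $\log d$. If the statistics must serve for all class proportions, constant or varying in time, the exponent is $\min\{1,\varepsilon(b-1)_+\}$. It becomes $\min\{1,\varepsilon b\}$ when commutativity is dropped. Polynomial lower bounds persist for arbitrary continuous statistics. We also treat a fixed number of classes, and least squares at constant accuracy over long horizons.

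## 1 Introduction

High-dimensional theories of SGD rest on a reduction: the learning curves depend on the current iterate only through a few summary statistics. For a mixture of $L$ isotropic Gaussians and a linear predictor, the norm of the iterate and its $L$ overlaps with the class means are enough.

Anisotropy changes this. Collins-Woodfin and Seroussi [1] point out that finitely many scalar observables no longer close the equations. They work instead with a product of $L$ resolvents, which amounts to one group of equations for each of the $d$ eigenvectors. For commuting covariances and $L=O(\log d)$, their system predicts SGD on bounded time intervals with error $d^{-\varepsilon}$, for every $\varepsilon<1/2$.

We ask how much smaller a description of the same accuracy can be. The answer shows that both hypotheses of [1] mark a real boundary for dimension reduction.

**Main contributions**

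- We find the exact exponent of the number of quadratic statistics needed for $(\log d)^b$ classes. With commuting covariances, it vanishes exactly when $b\le1$.
- Without commutativity, $\log d$ classes already require a power of $d$ if the class proportions may vary in time.
- For statistics that do not depend on the class proportions, as in [1], both thresholds survive when arbitrary continuous statistics are allowed.
- For fixed $L$, the number needed is of order $(\log d/\log\log d)^L$. The $L$-variable structure of the resolvent product is therefore necessary.
- For least squares at constant accuracy over a horizon $T$, the number is $L^{\Theta(\sqrt T)}$ once $L\ge T^2$.

The mechanism is as follows. In the commuting case, SGD multiplies its initial point by $\exp(-\sum_i s_iK_i)$, where $s_i$ is the curvature accumulated on class $i$. Products of $k$ covariances enter with weight about $1/k!$, so degrees of order $\log d/\log\log d$ are visible. The number of such products is $d^{o(1)}$ precisely when $L\le(\log d)^{1+o(1)}$.

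The difficulty in the lower bound is that, in a fixed problem, $s$ is not a free parameter. The nonlinear dynamics produce it, and their feedback might cancel the effect we want to detect. We show that the initial margins steer $s$ to any point of a box, and that the feedback can be inverted.

### Related work

**Deterministic dynamics and their statistics.** Closed equations for isotropic data go back to [3]. A general theory of finitely many summary statistics was given in [4] and applied to mixtures in [5, 6]. Learning curves for many-class logistic regression are studied in [7]. For one anisotropic covariance, the hierarchy of moments can be closed using its characteristic polynomial [8, 9] or its resolvent [2]. The closest work is [1]. All of these exhibit sufficient statistics. We know of no published lower bound on their number for multi-class SGD.

**Widths and approximate rank.** We borrow several tools. The use of the Borsuk–Ulam theorem against continuous encodings is from [10]. Reducing approximate rank by random projection is as in [11]. Reading off words in non-commuting matrices by piecewise constant controls is classical in control theory [12]. Section 4 uses Sherstov's pattern matrix method [13] with the degree bounds of [14, 15].

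**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $u_+=\max\{u,0\}$. The horizon $T>0$, the learning-rate bound $\bar\gamma>0$ and $\varepsilon\in(0,1/2)$ are fixed, except in Section 4. Constants $c,C>0$ depend only on these unless stated otherwise.

### 1.1 Model Set-up

We use hard labels and a scalar output. The number of classes, $\ell^\star$ in [1], is denoted by $L$.

**Assumption 1 (Data features).** A point of class $i\in[L]$ has law $\mathcal N(\mu_i,K_i)$ on $\mathbb R^d$, with $\|\mu_i\|\le1$ and $0\preceq K_i\preceq I$. The mixture is *commuting* if the $K_i$ commute.

**Assumption 2 (Losses).** Each $f_i\in C^4(\mathbb R)$ has its first four derivatives bounded by $1$.

The risk of class $i$ is $\mathcal R_i(x)=\mathbb E f_i(a^\top x)$ with $a\sim\mathcal N(\mu_i,K_i)$. We consider the states whose logits are of order one in every class:
$$\mathcal X=\{x\in\mathbb R^d:\ |\mu_i^\top x|\le1,\ x^\top K_ix\le1\ \text{ for all } i\}.$$

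### 1.2 Algorithmic set-up

A *schedule* is a deterministic sequence of learning rates $\gamma_n\in[0,\bar\gamma]$ and probability vectors $p(n)$ on $[L]$. It is *balanced* if $p_i(n)=1/L$ for all $i,n$. At step $n$, SGD draws a class $i\sim p(n)$ and a fresh point $a$ from that class, and sets
$$x_{n+1}=x_n-\frac{\gamma_n}{d}f_i'(a^\top x_n)\,a .$$
A *problem* consists of a mixture, losses and a schedule. Its learning curves from $x_0=x$ are $\Lambda_i(x,t)=\mathbb E\,\mathcal R_i(x_{\lfloor td\rfloor})$. We compare two starting points by
$$\operatorname{gap}(x,x')=\max_{i\le L}\sup_{t\le T}|\Lambda_i(x,t)-\Lambda_i(x',t)|.$$

## 2 Main Result: The size of a sufficient summary

**Definition 1 (Summaries).** A *summary of size $N$* is a map $S:\mathcal X\to\mathbb R^N$.

- It is *quadratic* if its coordinates are polynomials of degree at most two.
- It is *$\eta$-sufficient* for a problem if $S(x)=S(x')$ implies $\operatorname{gap}(x,x')\le\eta$.
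- It is *$\eta$-universal* for a mixture if it is $\eta$-sufficient for all losses and schedules.

If any rule, such as a closed system of ODEs, predicts the curves from $S(x)$ with error $\eta/2$, then $S$ is $\eta$-sufficient. The variables of the system in [1] are quadratic and depend on neither the losses nor the schedule.

**Worst-case sizes.** Take $\eta=d^{-\varepsilon}$. We define three numbers as the least $N$ with the stated property.

- $N_{\rm bal}$: every commuting problem with a balanced schedule has a sufficient quadratic summary of size $N$. The summary may be tailored to the problem.
- $N_{\rm com}$: every commuting mixture has a universal quadratic summary of size $N$.
- $N_{\rm gen}$: every mixture has a universal quadratic summary of size $N$.

Clearly $1\le N_{\rm bal}\le N_{\rm com}\le N_{\rm gen}\le d$.

**Theorem 1 (Growing number of classes).** Let $L=(\log d)^{b+o(1)}$ with $b\ge0$. Then, as $d\to\infty$,
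$$N_{\rm bal}=d^{\,2\varepsilon\frac{(b-1)_+}{b+1}+o(1)},\qquad N_{\rm com}=d^{\,\min\{1,\ \varepsilon(b-1)_+\}+o(1)},\qquad N_{\rm gen}=d^{\,\min\{1,\ \varepsilon b\}+o(1)}.$$

**Theorem 2 (Fixed number of classes).** For fixed $L$, with constants depending on $L$,
$$N_{\rm bal}\asymp N_{\rm com}\asymp\Big(\frac{\log d}{\log\log d}\Big)^{L}.$$
If $L\ge4$, then $\log N_{\rm gen}\asymp\log d/\log\log d$.

**Theorem 3 (Continuous statistics).** Let $L=(\log d)^{b+o(1)}$, and let $d$ be large.

1. If $b>1$ and $\vartheta<2\varepsilon\frac{b-1}{b+1}$, there is a commuting mixture for which every continuous $d^{-\varepsilon}$-universal summary has size at least $d^{\vartheta}$.
2. If $b>0$ and $\vartheta<2\varepsilon\frac{b}{b+2}$, the same holds for some non-commuting mixture.

**Remark 1.** Under the two hypotheses of [1], $d^{o(1)}$ statistics suffice. At $L=\log d$, dropping commutativity raises this to $d^{\varepsilon+o(1)}$. With commutativity and $b\ge1+1/\varepsilon$, no universal quadratic summary can, in the worst case, be smaller than the system of [1] by a power of $d$.

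**Remark 2.** Some restriction to quadratic or to universal summaries is needed. For a single problem, one could otherwise declare the future learning curves to be the statistics. We do not claim that the exponents in Theorem 3 are sharp, but the thresholds $b=1$ and $b=0$ are, by Theorem 1. Our lower bounds concern the class-wise risks rather than their average.

The proofs are in Section 5 and have three steps.

1. We replace SGD by a deterministic system, with error $Cd^{-1/2}$ uniformly in $L$ (Section 5.1 and Appendix A).
2. We approximate the propagators of that system by a small linear space of matrices. This gives the upper bounds (Section 5.2).
3. In the examples of Section 3, we find two states with the same summary and different learning curves (Section 5.3 and Appendix B).

## 3 Illustrative example: Logistic regression

All lower bounds in Section 2 use the constant learning rate $\gamma=\bar\gamma$ and the loss $f_i(r)=f(r)=\log(1+e^{-r})$. This covers any assignment of labels $\pm1$ to the classes, because a negative label can be absorbed into the sign of the class mean. In every example the means are mutually orthogonal, as [1] requires. The proofs for this section are in Appendix B.

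### 3.1 Zero-one model (many classes)

Let $k\ge1$ and $q=2^r\ge2$ satisfy $k(q-1)<L\le2kq$ and $q^k+L\le d$. The means are the first $L$ coordinate vectors, and every $K_i$ vanishes on them. Give each remaining coordinate a label $\rho=(\rho_1,\dots,\rho_k)\in(\mathbb F_2^r)^k$, using every label at least once.

The covariances are diagonal. For each $g\in[k]$ and each nonzero $j\in\mathbb F_2^r$ there is a class $(g,j)$, whose eigenvalue on label $\rho$ is $j\cdot\rho_g\in\{0,1\}$. The remaining classes, called *monitors*, have eigenvalue $1$ on every label. This is a many-class version of the zero-one model of [1].

**Proposition 4 (Zero-one model).** Let $D=(q-1)^k$ and let $S$ be a summary of size $N$. In each of the following cases there are $x^\pm\in\mathcal X$ with $S(x^+)=S(x^-)$ and $\operatorname{gap}(x^+,x^-)\ge\Gamma-Cd^{-1/2}$.

- (a) $S$ is quadratic, $N\le D/(2L+2)$, the schedule is balanced, and $\Gamma=(c/(k\sqrt q))^k$.
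- (b) $S$ is quadratic, $N\le D/2$, the proportions are a suitable constant vector, and $\Gamma=(c/k)^k$.
- (c) $S$ is continuous, $N<D$, the proportions are a suitable constant vector, and $\Gamma=(c/(k\sqrt q))^k$.

### 3.2 Grid model (few classes)

Fix $L$, and let $k\ge2$ satisfy $k^L+L\le d$. Keep the same means. Use labels $\rho\in[k]^L$, and give $K_i$ the eigenvalue $\rho_i/k$ on label $\rho$.

**Proposition 5 (Grid model).** Let the schedule be balanced and let $S$ be quadratic of size $N<k^L/(L+1)$. Then there are $x^\pm\in\mathcal X$ with $S(x^+)=S(x^-)$ and $\operatorname{gap}(x^+,x^-)\ge k^{-Ck}-Cd^{-1/2}$. Here $C$ depends on $L$.

### 3.3 Tree model (non-commuting covariances)

Let $L\ge4$, $L^k\le d$ and $k\le Td/2$. Take orthonormal vectors $e_w$ indexed by the words $w$ of length at most $k$ in the alphabet $[L-1]$. Let $R_je_{jw}=e_w$, and let $R_j$ vanish on words that do not begin with $j$. Class $j<L$ has mean zero and covariance
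$$K_j=\tfrac14(2I+R_j+R_j^\top)$$
on the span of the $e_w$, and zero elsewhere. Class $L$ has mean $e_\emptyset$ and covariance zero.

**Proposition 6 (Tree model).** Let $D=(L-1)(L-2)^{k-1}$ and let $S$ have size $N$. In each of the following cases there are a schedule and $x^\pm\in\mathcal X$ with $S(x^+)=S(x^-)$ and $\operatorname{gap}(x^+,x^-)\ge\Gamma-Cd^{-1/2}$.

- (a) $S$ is quadratic, $N\le D/2$, and $\Gamma=(c/k)^k$.
- (b) $S$ is continuous, $N<D$, and $\Gamma=(c/(k\sqrt L))^k$.

## 4 Gaussian Mixture with MSE Loss: Long horizons

The results above involve a fixed horizon and high accuracy. Over long horizons, many statistics are needed even at constant accuracy.

Consider commuting mixtures with zero means and the loss $f_i(r)=r^2/2$. This is noiseless least squares after a shift by the true parameter. Take $\gamma=1/2$ and an integer horizon $T\ge1$. Let $N_{\rm LS}$ be the least $N$ such that every such mixture has a quadratic summary of size $N$ that is $\frac1{100}$-sufficient for all constant proportions $p$.

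**Proposition 7 (Least squares).** Let $L\ge2T+1$ and $q=\lfloor(L-1)/(2T)\rfloor$. For $d\ge d_0(L,T)$ and an absolute constant $C$,
$$\frac1{289}\,q^{\sqrt T/3}\ \le\ N_{\rm LS}\ \le\ (L+1)^{C\sqrt T}.$$

For large $T$ and $L\ge T^2$, this gives $N_{\rm LS}=L^{\Theta(\sqrt T)}$. For $T=\lfloor L/5\rfloor$ and large $L$, it gives $N_{\rm LS}\ge e^{c\sqrt L}$.

*Proof.* **Removing the noise.** In a common eigenbasis, let $\lambda_{i\rho}$ be the eigenvalues of $K_i$ and $\bar\lambda_\rho$ those of $\bar K=\sum_jp_jK_j$. By Wick's formula, $V_\rho(n)=\mathbb E x_{n,\rho}^2$ satisfies
$$V_\rho(n+1)=\omega_\rho V_\rho(n)+\frac1{2d^2}\sum_jp_j\lambda_{j\rho}\Lambda_j(x,n/d),\qquad \omega_\rho=1-\frac{\bar\lambda_\rho}{d}+\frac1{2d^2}\sum_jp_j\lambda_{j\rho}^2 .$$
Since $\Lambda_i=\frac12\sum_\rho\lambda_{i\rho}V_\rho$, we get $\Lambda=\Lambda^0+\mathcal T\Lambda$, where
$$\Lambda_i^0(x,t)=\tfrac12x^\top K_ie^{-t\bar K}x+O_T(1/d)$$
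and $\mathcal T$ is a linear operator that does not depend on $x$. As $0\le\omega_\rho\le1-\bar\lambda_\rho/(2d)$, its norm on bounded arrays is at most $\frac1{4d^2}\sum_\rho\bar\lambda_\rho\sum_n\omega_\rho^n\le\frac12$. Hence
$$\operatorname{gap}(x,x')-o(1)\le\max_i\sup_{t\le T}\big|x^\top K_ie^{-t\bar K}x-x'^\top K_ie^{-t\bar K}x'\big|\le3\operatorname{gap}(x,x')+o(1).\tag{4.1}$$

**Upper bound.** Some polynomial of degree at most $C\sqrt T$ is within $1/400$ of $e^{-u}$ on $[0,T]$ [15]. Use the statistics $x^\top Qx$, where $Q$ ranges over monomials in the $K_i$ of degree at most $C\sqrt T+1$. If they agree at $x$ and $x'$, the middle term of (4.1) is at most $1/200$.

**Lower bound.** Label the coordinates as evenly as possible by $\rho\in\{0,1\}^{T\times q}$. For $(g,j,w)\in[T]\times[q]\times\{0,1\}$, take a class with eigenvalue $\rho_{g,j}\oplus w$. The other classes have covariance $I$.

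For $(\mathbf j,\mathbf w)\in[q]^T\times\{0,1\}^T$, let $p$ be uniform on the $T$ classes $(g,j_g,w_g)$. On label $\rho$, the matrix $e^{-T\bar K}$ then has eigenvalue
$$\mathsf F_{\rho,(\mathbf j,\mathbf w)}=e^{-|\rho[\mathbf j,\mathbf w]|},\qquad \rho[\mathbf j,\mathbf w]=(\rho_{g,j_g}\oplus w_g)_{g\le T},$$
where $|\cdot|$ is the Hamming weight.

Suppose the statistics $x^\top Q_\nu x+v_\nu^\top x$, $\nu\le N$, are sufficient, with $Q_\nu$ symmetric and $N\le q^T$. For large $d$, we can choose successively a unit vector $e_\rho$ in each joint eigenspace such that $v_\nu^\top e_\rho=0$ and $e_\rho^\top Q_\nu e_{\rho'}=0$ for all $\nu$ and $\rho\ne\rho'$.

Let $\sigma$ satisfy $\|\sigma\|_1\le1$ and be orthogonal to the $N$ vectors $(e_\rho^\top Q_\nu e_\rho)_\rho$. The points $\sum_\rho\sqrt{(\pm\sigma_\rho)_+}\,e_\rho$ lie in $\mathcal X$ and have the same summary. Applying (4.1) to a class with covariance $I$ shows that $\sigma$ has inner product at most $1/16$ in absolute value with each column of $\mathsf F$. By $\ell_1$–$\ell_\infty$ duality, some matrix $\tilde{\mathsf F}$ of rank at most $N$ is within $1/16$ of $\mathsf F$ entrywise.

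We now follow [13]. By [14], a univariate polynomial with values in $[b_1,b_2]$ at $0,\dots,T$, whose derivative reaches $a$ in absolute value on $[0,T]$, has degree at least $\sqrt{aT/(a+b_2-b_1)}$. Symmetrize, and apply this with $a=1/3$ and $b_2-b_1=5/4$. It follows that no polynomial of degree less than $\sqrt T/3$ is within $1/8$ of $e^{-|v|}$ on $\{0,1\}^T$.

Duality gives a function $\psi$ on $\{0,1\}^T$ with $\sum_v|\psi(v)|=1$ and $\sum_v\psi(v)e^{-|v|}\ge1/8$, whose Fourier coefficients $\hat\psi(U)$ vanish for $|U|<\sqrt T/3$. All these coefficients satisfy $|\hat\psi(U)|\le2^{-T}$.

Let $\Psi$ have entries $\psi(\rho[\mathbf j,\mathbf w])$, and let $Z$ be its number of entries. Characters of $\rho$ diagonalize $\Psi\Psi^\top$, with nonzero eigenvalues $Zq^{-|U|}\hat\psi(U)^2$. Every value of $\rho[\mathbf j,\mathbf w]$ occurs $Z2^{-T}$ times. Therefore
$$\frac{Z2^{-T}}{16}\le\langle\Psi,\tilde{\mathsf F}\rangle\le\|\Psi\|\sqrt N\,\|\tilde{\mathsf F}\|_{\rm HS}\le\frac{17}{16}Z2^{-T}q^{-\sqrt T/6}\sqrt N .\qquad\blacksquare$$

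## 5 Proof of Theorems 1–3

### 5.1 Deterministic dynamics

Let $F_i,G_i,H_i,J_i$ be the expectations of $f_i,f_i',f_i'',(f_i')^2$ under $\mathcal N(m,B)$, viewed as functions of $(m,B)$. They satisfy $\partial_B=\frac12\partial_m^2$, so they are Lipschitz by Assumption 2. Extend $\gamma$ and $p$ to step functions of $t=n/d$.

A *coefficient path* $h$ is a family of measurable functions $h_j(t)=(G_j(t),H_j(t),J_j(t))\in[-1,1]^2\times[0,1]$. Given $h$ and $x\in\mathcal X$, put
$$A(t)=\gamma\sum_jp_jH_jK_j,\qquad\beta(t)=\gamma\sum_jp_j(H_jK_jx+G_j\mu_j).$$
Let $\Pi$ solve $\partial_t\Pi(t,u)=-A(t)\Pi(t,u)$ with $\Pi(u,u)=I$. Define
$$z(t)=-\int_0^t\Pi(t,u)\beta(u)\,du,\qquad\Sigma(t)=\frac1d\int_0^t\Pi(t,u)\Big(\gamma^2\sum_jp_jJ_jK_j\Big)(u)\,\Pi(t,u)^\top du .\tag{5.1}$$
The outputs $O_i[x,h]=(m_i,B_i)$ are
$$m_i=\mu_i^\top x+\mu_i^\top z,\qquad B_i=x^\top K_ix+2(K_ix)^\top z+z^\top K_iz+\operatorname{Tr}(K_i\Sigma).\tag{5.2}$$

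Since $\|K_jx\|\le1$ on $\mathcal X$, the norms of $A,\beta,\Pi,z$ and $d\Sigma$ are at most $C$. Gronwall's inequality, applied to $z$ and $d\Sigma$, gives
$$\max_i\big|O_i[x,h](t)-O_i[x,\tilde h](t)\big|\le C\int_0^t\max_j|h_j(u)-\tilde h_j(u)|\,du.\tag{5.3}$$
By Picard iteration, there is a unique *self-consistent* path, for which $h_j(t)=(G_j,H_j,J_j)(m_j(t),B_j(t))$. It depends continuously on $x$. For commuting covariances, this is the system of [1] written in integral form, without a term of order $1/d$.

**Lemma 1 (SGD follows the system).** For the self-consistent path and all $i\le L$, $t\le T$,
$$\mathbb E\big|\mathcal R_i(x_{\lfloor td\rfloor})-F_i(m_i(t),B_i(t))\big|\le Cd^{-1/2}.$$

The proof is a martingale estimate in the style of [1, 2]. We give it in Appendix A because our parameters lie outside the range of [1]. The lemma also shows that a gap much larger than $d^{-1/2}$ separates typical runs of SGD, as well as their expectations.

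### 5.2 Upper bounds

**Lemma 2 (From matrices to statistics).** Let $\mathcal A$ be a linear space of matrices. Suppose that, for the schedules considered and all coefficient paths, every $\Pi(t,u)$ and every $\Pi(t,u)^\top K_i\Pi(t,u')$ is within $\eta$ of $\mathcal A$ in operator norm. Then one quadratic summary of size $2L+4L^2\dim\mathcal A$ is $C(\eta+d^{-1/2})$-sufficient for all these schedules and all losses.

*Proof.* Use the statistics $\mu_i^\top x$, $x^\top K_ix$ and $\xi^\top Q\xi'$. Here $Q$ runs over a basis of $\mathcal A$, and $\xi,\xi'$ run over the $2L$ vectors $K_jx,\mu_j$, which have norm at most $1$.

Suppose these statistics agree at $x$ and $x'$, and fix a path $h$. Then $\Pi$ and $\Sigma$ are the same for both points. The terms of (5.2) containing $z$ are integrals of the forms $\xi^\top\Pi\xi'$ and $\xi^\top\Pi^\top K_i\Pi\xi'$, against weights that do not depend on $x$ and have total mass at most $C$. Replacing each matrix by an approximant in $\mathcal A$ gives $|O_i[x,h]-O_i[x',h]|\le C\eta$.

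Let $e(t)$ be the largest difference between the self-consistent outputs from $x$ and $x'$. Combining the last bound with (5.3) gives $e(t)\le C\eta+C\int_0^te$. Gronwall's inequality and Lemma 1 finish the proof. $\blacksquare$

For the rest of this section, take $\eta=cd^{-\varepsilon}$ with $c$ small, and
$$k=\lfloor\alpha\log d/\log\log d\rfloor\tag{5.4}$$
for a constant $\alpha>0$. Then $C^k=d^{o(1)}$, and both $k!$ and $k^k$ are $d^{\alpha+o(1)}$. If $L=(\log d)^{b+o(1)}$, then also
$$(L+1)^k=d^{\alpha b+o(1)},\qquad\binom{L+k}k\le\big(e(1+L/k)\big)^k=d^{\alpha(b-1)_++o(1)}.$$

**Universal summaries.** Expand the propagators in Dyson series. For each matrix in Lemma 2, the term of total order $j$ has norm at most $(2\bar\gamma T)^j/j!$. It is a combination of products of at most $j+1$ covariances.

So the span $\mathcal A$ of the products of at most $k$ covariances has approximation error $C^k/k!$. This is at most $\eta$ for large $d$ when $\alpha>\varepsilon$. The dimension of $\mathcal A$ is at most $(L+1)^k$ in general, and at most $\binom{L+k}k$ in the commuting case.

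Letting $\alpha\downarrow\varepsilon$, and recalling the trivial bound $d$, proves the upper bounds on $N_{\rm com}$ and $N_{\rm gen}$ in Theorem 1. It also covers $N_{\rm bal}$ for $b\le1$. Taking $\alpha=1$ proves the upper bounds in Theorem 2.

**Balanced schedules.** Let $b>1$. The matrices in Lemma 2 are now $e^{-\sum_js_jK_j}$ and $K_ie^{-\sum_js_jK_j}$, with $\|s\|_\infty\le C/L$. Let $\lambda\in[0,1]^L$ range over the joint spectrum, which has at most $d$ points. Write
$$e^{-\langle s,\lambda\rangle}=\sum_{j<k}\frac{(-\langle s,\lambda\rangle)^j}{j!}+\langle u_s,v_\lambda\rangle,\qquad u_s=\bigoplus_{j\ge k}\frac{(-\sqrt L\,s)^{\otimes j}}{\sqrt{j!}},\quad v_\lambda=\bigoplus_{j\ge k}\frac{(\lambda/\sqrt L)^{\otimes j}}{\sqrt{j!}} .$$
Since $\|\sqrt L\,s\|\le C$ and $\|\lambda/\sqrt L\|\le1$, we have $\|u_s\|\|v_\lambda\|\le C^k/k!$. The left side is $C$-Lipschitz in $s$ for the $\ell_1$ norm. It therefore suffices to treat an $\eta$-net of at most $(C/\eta)^L$ values of $s$.

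We use the Johnson–Lindenstrauss lemma [16] in the following form. For $M\ge2$ vectors in a Hilbert space and $\zeta\in(0,1]$, some linear map $R$ into dimension $C\zeta^{-2}\log M$ satisfies $|\langle Ru,Rv\rangle-\langle u,v\rangle|\le\zeta\|u\|\|v\|$ for every pair.

Apply it with $\zeta=\min\{1,\eta k!/C^k\}$. Then $e^{-\langle s,\cdot\rangle}$ is uniformly within $C\eta$ of the span of the monomials of degree less than $k$ and the coordinates of $\lambda\mapsto Rv_\lambda$. This span defines a space $\mathcal A_0$ of diagonal matrices with
$$\dim\mathcal A_0\le d^{\alpha(b-1)+o(1)}+d^{2(\varepsilon-\alpha)_++o(1)} .$$
Choose $\alpha=2\varepsilon/(b+1)$, which equalizes the two exponents. Lemma 2 with $\mathcal A=\mathcal A_0+\sum_iK_i\mathcal A_0$ gives the upper bound on $N_{\rm bal}$.

### 5.3 Lower bounds

We continue to use (5.4). In each case below, the separation is at least $d^{-\varepsilon'}$ for some $\varepsilon'<\varepsilon$. It therefore exceeds $d^{-\varepsilon}+Cd^{-1/2}$ for large $d$.

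Let $b>1$, and let $q$ be the largest power of two with $k(q-1)<L$. Then $L\le2kq$ and
$$q^k,\ (q-1)^k=d^{\alpha(b-1)+o(1)},\qquad(k\sqrt q)^k=d^{\alpha(b+1)/2+o(1)}.$$
The zero-one model fits in dimension $d$ when $\alpha(b-1)<1$.

- Proposition 4(a) with $\alpha\uparrow2\varepsilon/(b+1)$ gives the lower bound on $N_{\rm bal}$.
- Proposition 4(b) with $\alpha\uparrow\min\{\varepsilon,1/(b-1)\}$ gives the lower bound on $N_{\rm com}$.
- Proposition 4(c) with $\alpha\uparrow2\varepsilon/(b+1)$ gives Theorem 3(1).

Let $b>0$. In the tree model, $D$ and $L^k$ are $d^{\alpha b+o(1)}$, and $(k\sqrt L)^k=d^{\alpha(b+2)/2+o(1)}$.

- Proposition 6(a) with $\alpha\uparrow\min\{\varepsilon,1/b\}$ gives the lower bound on $N_{\rm gen}$.
- Proposition 6(b) with $\alpha\uparrow2\varepsilon/(b+2)$ gives Theorem 3(2).

The remaining exponents in Theorem 1 are zero, and their lower bounds are trivial.

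For fixed $L$, take $\alpha$ small. Proposition 5 gives $N_{\rm bal}\ge k^L/(L+1)$. If $L\ge4$, Proposition 6(a) gives $N_{\rm gen}\ge2^{k-1}$. This completes the proof of Theorem 2. $\blacksquare$

## A Details of the main proof: SGD follows the deterministic system

*Proof of Lemma 1.* Let $t_n=n/d\le T$ and $z_n=x_n-x$. Write $\mathbb E_n$ for expectation given the first $n$ samples. A hat denotes evaluation at $(\mu_j^\top x_n,x_n^\top K_jx_n)$. Put
$$\Delta_{n,j}=|\mu_j^\top x_n-m_j(t_n)|+|x_n^\top K_jx_n-B_j(t_n)|.$$

**One step.** Let $g_n=f_i'(a^\top x_n)a$ be the stochastic gradient, and let $\xi_n=g_n-\mathbb E_ng_n$. Gaussian integration by parts gives $\mathbb E_ng_n=\sum_jp_j(\hat H_jK_jx_n+\hat G_j\mu_j)$. Since $|f_i'|\le1$, for every $w$ determined by the past,
$$\|\mathbb E_ng_n\|\le C,\qquad\mathbb E_n(w^\top\xi_n)^2\le C\|w\|^2,\qquad\mathbb E_n\|\xi_n\|^4\le Cd^2.$$
For symmetric $Q$ with $\|Q\|\le C$, the variance of $a^\top Qa$ within each class is at most $Cd$. By Cauchy–Schwarz,
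$$\mathbb E_n\,\xi_n^\top Q\xi_n=\sum_jp_j\hat J_j\operatorname{Tr}(QK_j)+O(\sqrt d).\tag{A.1}$$

**Martingale bounds.** Let $M_n=\frac1d\sum_{l<n}P_l\xi_l$, with deterministic matrices satisfying $\|P_l\|\le C$. Then $\mathbb E\|M_n\|^2\le C$, and $\mathbb E(w^\top M_n)^2\le C\|w\|^2/d$ for deterministic $w$. Moreover,
$$M_n^\top QM_n-\frac1{d^2}\sum_{l<n}\mathbb E_l\,\xi_l^\top P_l^\top QP_l\xi_l\tag{A.2}$$
is a martingale whose increments have second moment at most $C/d^2$. Its variance is thus at most $C/d$.

Take $P_l=\gamma_lI$ and $Q=I$. The total drift of $z_n$ is bounded, so $\mathbb E\|z_n\|^4\le C$. By Doob's inequality, the event $\mathcal E=\{\max_n\|z_n\|\le C\}$ has probability at least $1-C/d$ for a suitable $C$. On this event, $\Delta_{n,j}\le C$.

**Comparison.** On $\mathcal E$,
$$\gamma_n\mathbb E_ng_n=A(t_n)z_n+\beta(t_n)+r_n,\qquad\|r_n\|\le C\bar\Delta_n,\qquad\bar\Delta_n=\sum_jp_j(n)\Delta_{n,j}.$$
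The outputs are Lipschitz in time, so $A$ and $\beta$ vary by $O(1/d)$ within each step. Variation of constants gives $z_n=z(t_n)+M+E_n$, where
$$M=-\frac1d\sum_{l<n}\gamma_l\Pi(t_n,t_{l+1})\xi_l,\qquad\|E_n\|\le\frac Cd+\frac Cd\sum_{l<n}\bar\Delta_l\quad\text{on }\mathcal E.$$
Both $E_n$ and $M$ are bounded on $\mathcal E$. Substituting in (5.2), we find on $\mathcal E$ that
$$\Delta_{n,i}\le C\|E_n\|+|\mu_i^\top M|+2\big|(K_i(x+z(t_n)))^\top M\big|+\big|M^\top K_iM-\operatorname{Tr}(K_i\Sigma(t_n))\big|.$$

The two middle terms have expectation $O(d^{-1/2})$. For the last term, use (A.2), then (A.1), and replace $\hat J_j$ by $J_j(t_l)$. This replacement costs at most $\frac Cd\sum_{l<n}\bar\Delta_l$. What remains is a Riemann sum for $\operatorname{Tr}(K_i\Sigma(t_n))$, with error $O(1/d)$.

Hence $e_n=\max_i\mathbb E[\Delta_{n,i}\mathbf 1_{\mathcal E}]$ satisfies $e_n\le Cd^{-1/2}+\frac Cd\sum_{l<n}e_l$, and so $e_n\le Cd^{-1/2}$. Finally, $\Delta_{n,i}\le C(1+\|z_n\|^2)$, so the complement of $\mathcal E$ contributes $O(d^{-1/2})$ by Cauchy–Schwarz. Since $F_i$ is Lipschitz, the lemma follows. $\blacksquare$

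## B Proof of examples: Logistic regression

### B.1 Steering and reading the dynamics

Call a commuting mixture *split* if its means are orthonormal and $K_i\mu_j=0$ for all $i,j$. The zero-one and grid models are split. Write $\Phi(s)=\exp(-2\sum_is_iK_i)$.

Choose $\kappa\in(0,1/2]$ and $t_0\in(0,T]$ so small that
$$|H(m,B)-f''(\theta)|\le0.01\quad\text{whenever }\ |m-\theta|\le\gamma t_0,\ \ 0\le B\le4\kappa^2+\gamma^2t_0.\tag{B.1}$$
Define the box $\mathcal B=\frac{\gamma t_0}L[0.21,0.24]^L$.

**Lemma 3.** Consider a split mixture with constant proportions $p$. Let $u,y$ be orthogonal to the means, with norms at most $\kappa$. For $\theta\in[0,1]^L$, put
$$x^\pm=\sum_j\theta_j\mu_j+u\pm y\in\mathcal X,\qquad s_i=\gamma p_i\int_0^{t_0}H_i^+(t)\,dt,$$
where $h^\pm$ are the self-consistent paths from $x^\pm$.

- (a) For every $i$, $\operatorname{gap}(x^+,x^-)\ge c\,|u^\top K_i\Phi(s)y|-Cd^{-1/2}$.
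- (b) We have $cp_i\le s_i\le Cp_i$. If $p$ is uniform, every $s\in\mathcal B$ is attained by some $\theta$.

*Proof.* The vector $\bar x=x+z$ solves $\dot{\bar x}=-A\bar x-\gamma\sum_jp_jG_j\mu_j$. In a split mixture, every coefficient path therefore gives
$$\dot m_i=-\gamma p_iG_i,\qquad B_i(t)=(u\pm y)^\top K_i\Phi(s(t))(u\pm y)+\operatorname{Tr}(K_i\Sigma(t)),\tag{B.2}$$
where $s_i(t)=\gamma p_i\int_0^tH_i$.

The logistic loss has $H>0$, so $\|\Pi\|\le1$. Consequently $|m_i-\theta_i|\le\gamma t$ and $B_i\le4\kappa^2+\gamma^2t$, and (B.1) applies on $[0,t_0]$. Now $f''$ decreases on $[0,1]$ from $0.25$ to a value in $(0.19,0.2)$. Thus $0.18\le H_i\le0.25$, which gives the bounds on $s_i$.

In addition, $H_i\ge0.24$ when $\theta_i=0$, and $H_i\le0.21$ when $\theta_i=1$. The Poincaré–Miranda theorem [17] states that a continuous map from $[0,1]^L$ to $\mathbb R^L$ has a zero if, for each $i$, its $i$th coordinate is nonnegative on $\{\theta_i=0\}$ and nonpositive on $\{\theta_i=1\}$. Applying it to $\theta\mapsto s(\theta)-s^*$, for $s^*\in\mathcal B$, proves (b).

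For (a), let
$$\Delta=\max_i\sup_{t\le t_0}|F(m_i^+,B_i^+)-F(m_i^-,B_i^-)|.$$
On the relevant rectangle, $\partial_BF=H/2\ge0.09$ and $|\partial_mF|\le1$. Hence
$$|B_i^+-B_i^-|\le C(\Delta+|m_i^+-m_i^-|).$$
The two margins agree at time zero. The first equation in (B.2) and Gronwall's inequality then give $|m_i^+-m_i^-|+|B_i^+-B_i^-|\le C\Delta$. So $h^+$ and $h^-$ differ by at most $C\Delta$ on $[0,t_0]$.

Let $\tilde B_i$ be the output computed from the point $x^-$ and the path $h^+$. By (5.3), $|\tilde B_i(t_0)-B_i^-(t_0)|\le C\Delta$. By (B.2),
$$B_i^+(t_0)-\tilde B_i(t_0)=4u^\top K_i\Phi(s)y .$$
Thus $|u^\top K_i\Phi(s)y|\le C\Delta$. Lemma 1 gives $\operatorname{gap}(x^+,x^-)\ge\Delta-Cd^{-1/2}$, which proves (a). $\blacksquare$

We also use the following observation. If $S_\nu(x)=x^\top Q_\nu x+v_\nu^\top x+c_\nu$ with $Q_\nu$ symmetric, then
$$S_\nu(w+y)-S_\nu(w-y)=2y^\top(2Q_\nu w+v_\nu).\tag{B.3}$$
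For a fixed midpoint $w$, equality of the two summaries is therefore ensured by $N$ homogeneous linear conditions on $y$. For $w=u+\sum_j\theta_j\mu_j$, it is ensured for all $\theta$ simultaneously by $N(L+1)$ such conditions.

### B.2 Proof for the zero-one model (Proposition 4)

Choose one coordinate for each label. Their span has the orthonormal basis
$$\chi_{\mathbf j}(\rho)=q^{-k/2}(-1)^{\sum_gj_g\cdot\rho_g},\qquad\mathbf j\in(\mathbb F_2^r)^k.$$
Let $\mathcal J$ be the set of indices $\mathbf j$ with every $j_g\ne0$. Let $\mathcal Y$ be the span of the corresponding vectors, so that $\dim\mathcal Y=D$. Put $u=\kappa\chi_0$.

The eigenvalue of $K_{g,j}$ is $\frac12(1-(-1)^{j\cdot\rho_g})$. Expanding the product, we get, for $y\in\mathcal Y$, $\mathbf j\in\mathcal J$ and any scalars $a_g,b_g$,
$$\chi_0^\top\prod_{g=1}^k(a_gI+b_gK_{g,j_g})\,y=\Big(\prod_{g=1}^k\frac{-b_g}2\Big)\chi_{\mathbf j}^\top y.\tag{B.4}$$
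We always apply Lemma 3(a) to a monitor class, for which $K_iu=u$.

**Part (a).** Write $\mathcal B=[\bar s-\delta,\bar s+\delta]^L$, where $\bar s$ and $\delta$ are of order $1/L$. Let $s_{g,j}=\bar s+\delta\tau_{g,j}$ with independent uniform signs $\tau_{g,j}$. Let $s_i=\bar s$ for the $L'$ monitors.

If $\rho_g\ne0$, exactly $q/2$ values of $j$ satisfy $j\cdot\rho_g=1$. Computing each diagonal entry therefore gives
$$\mathbb E\Big[\Phi(s)\prod_g\tau_{g,j_g}\Big]=\omega\,(-\tanh2\delta)^k\prod_gK_{g,j_g},\qquad\omega=e^{-2\bar sL'}\big(e^{-2\bar s}\cosh2\delta\big)^{kq/2}.$$
Here $\omega\ge c$, because $kq\le2L$. The random variables $\prod_g\tau_{g,j_g}$, $\mathbf j\in\mathcal J$, are orthonormal. Bessel's inequality and (B.4) yield
$$\mathbb E\,(\chi_0^\top\Phi(s)y)^2\ge(c/L)^{2k}\|y\|^2\qquad\text{for all }y\in\mathcal Y.\tag{B.5}$$

By (B.3), there is a subspace $\mathcal Y'\subset\mathcal Y$ of dimension at least $D/2$ such that $S(x^+)=S(x^-)$ for every $y\in\mathcal Y'$ and every $\theta$. Sum (B.5) over an orthonormal basis of $\mathcal Y'$. For some $s\in\mathcal B$, the projection of $\Phi(s)\chi_0$ onto $\mathcal Y'$ then has norm at least
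$$\sqrt{D/2}\,(c/L)^k\ge\big(c'/(k\sqrt q)\big)^k,$$
where we used $L\le2kq$.

Let $y$ be this projection, rescaled to norm $\kappa$. Lemma 3(b) supplies a $\theta$ that realizes $s$. Lemma 3(a) then gives the claimed gap.

**Parts (b) and (c).** Take $\theta=0$. For $\mathbf j\in\mathcal J$, let $p$ be uniform on the $k$ classes $(g,j_g)$. Then
$$\Phi(s)=\prod_g\big(I-(1-e^{-2s_{g,j_g}})K_{g,j_g}\big),$$
and $1-e^{-2s_{g,j_g}}\ge c/k$ by Lemma 3(b). For $y\in\mathcal Y$ with $\|y\|=\kappa$, Lemma 3(a) and (B.4) give
$$\operatorname{gap}(u+y,u-y)\ge(c/k)^k|\chi_{\mathbf j}^\top y|-Cd^{-1/2}.\tag{B.6}$$

In case (b), (B.3) gives a subspace of $\mathcal Y$, of dimension at least $D/2$, on which $S(u+y)=S(u-y)$. Some $\chi_{\mathbf j}$ has a projection of squared norm at least $1/2$ onto this subspace. Take $y$ in that direction and apply (B.6).

In case (c), apply the Borsuk–Ulam theorem to $y\mapsto S(u+y)$ on the sphere of radius $\kappa$ in $\mathcal Y$. Since $N<D$, there is a $y$ with $S(u+y)=S(u-y)$. Some $\mathbf j\in\mathcal J$ satisfies $|\chi_{\mathbf j}^\top y|\ge\kappa q^{-k/2}$. Now apply (B.6). $\blacksquare$

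### B.3 Proof for the grid model (Proposition 5)

Constants here may depend on $L$. Choose one coordinate for each label, and let $u$ have all entries equal to $\kappa k^{-L/2}$ on these coordinates. By (B.3), their span contains a vector $y$ of norm $\kappa$ with $S(x^+)=S(x^-)$ for every $\theta$.

Write $\mathcal B=[s_-,s_-+\delta]^L$. For $a\in\{0,\dots,k-1\}^L$, put $s_i=s_-+a_i\delta/k$. Then
$$u^\top K_1\Phi(s)y=\kappa k^{-L/2}(V^{\otimes L}y')_a,\qquad y'_\rho=\frac{\rho_1}k\,e^{-2s_-\sum_i\rho_i/k}\,y_\rho,$$
where $V$ is the Vandermonde matrix with nodes $e^{-2\delta j/k^2}$, $j\in[k]$.

These nodes lie in $(0,1]$ and are separated by at least $c/k^2$. Lagrange interpolation bounds the entries of $V^{-1}$ by $(Ck^2)^k$. Also $\|y'\|\ge c/k$. Hence some $a$ gives $|u^\top K_1\Phi(s)y|\ge k^{-Ck}$. Both parts of Lemma 3 complete the proof. $\blacksquare$

### B.4 Proof for the tree model (Proposition 6)

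Let $\mathcal Y$ be spanned by the $e_w$ for words of length $k$ with no two adjacent letters equal. Its dimension is $D$. Given such a word $w=j_1\cdots j_k$, sample only class $j_g$ during the $g$th of $k$ consecutive blocks of $\lfloor Td/k\rfloor$ steps. Start from $x^\pm=\pm y$, where $y\in\mathcal Y$ is a unit vector.

The sampled classes have mean zero. Their coefficient paths are therefore the same from both starting points. At the end of the last block,
$$x^\pm+z^\pm=\pm e^{-s_kK_{j_k}}\cdots e^{-s_1K_{j_1}}y.$$
Since $B_j\le C$, we have $H(0,B_j)\ge c$, and so $c/k\le s_g\le C/k$.

The matrix $e^{-sK_j}$ changes only the length of the initial run of the letter $j$ in a word. It lowers the number of runs by at most one, and does so only by deleting that initial run. Every word in the basis of $\mathcal Y$ has $k$ runs. To reach the empty word, each of the $k$ factors must delete one run. Thus only the coordinate $y_w$ contributes to the final margin $m_L^+$.

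On the words $v,jv,jjv,\dots$, where $v$ does not begin with $j$, the matrix $R_j+R_j^\top$ is the adjacency matrix of a path. In the series for $e_v^\top\exp(-s(R_j+R_j^\top)/4)\,e_{jv}$, only odd powers contribute, and they all have the same sign. Its absolute value is therefore at least $s/4$. It follows that
$$|m_L^+|\ge|y_w|\prod_g\frac{s_ge^{-s_g/2}}4\ge(c/k)^k|y_w|.$$

We have $m_L^-=-m_L^+$, $B_L^\pm=0$ and $f(m)-f(-m)=-m$. Lemma 1 now gives
$$\operatorname{gap}(y,-y)\ge(c/k)^k|y_w|-Cd^{-1/2}.$$

For a quadratic summary, (B.3) and the projection argument of Section B.2 give a unit $y$ and a word $w$ with $S(y)=S(-y)$ and $|y_w|\ge1/\sqrt2$. For a continuous summary, the Borsuk–Ulam theorem gives the same equality with $|y_w|\ge D^{-1/2}\ge L^{-k/2}$. These are parts (a) and (b). $\blacksquare$
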